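# A Short Proof of Continuity under the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu proved that a parametric set defined by finitely many $C^1$ constraints satisfying the constant rank constraint qualification (CRCQ) has an Aubin-type continuity property, relative to the parameters for which it is locally nonempty. We prove this theorem, with unchanged hypotheses, from one estimate at the minimizers of a quadratic penalty function. The proof needs no constant rank theorem, no implicit function theorem and no existence theorem for Lagrange multipliers. From the same estimate we recover Lu's reduction of the CRCQ to the Mangasarian-Fromovitz condition for sets without parameters and, for $C^2$ constraints, Lu's results on prox-regularity and on the Euclidean projector. For $C^2$ constraints we also show that the projector is Lipschitz continuous near the reference point, again relative to the parameters for which the set is locally nonempty.

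**Keywords** Parametric constraints · constant rank constraint qualification · error bound · quadratic penalty · projector

## 1 Introduction

Let $I$ and $J$ be disjoint finite index sets, and for $u\in\mathbb R^m$ let

$$S(u)=\{x\in\mathbb R^n \mid f_i(x,u)\le 0,\ i\in I,\quad f_i(x,u)=0,\ i\in J\}. \tag{1}$$

We fix a pair $(\bar x,\bar u)$ with $\bar x\in S(\bar u)$, and suppose throughout that the real-valued functions $f_i$ are $C^1$ on an open neighborhood $\bar X\times\bar U$ of this pair. Write $I(\bar x,\bar u)$ for the set of $i\in I\cup J$ with $f_i(\bar x,\bar u)=0$. Our hypothesis is the following condition of Janin [9].

**Definition 1** The *constant rank constraint qualification* (CRCQ) holds at $(\bar x,\bar u)$ if this pair has a neighborhood on which, for every $K\subset I(\bar x,\bar u)$, the rank of $\{\nabla_x f_i(x,u),\ i\in K\}$ does not depend on $(x,u)$.

Under the CRCQ, Lu [11, Theorem 3] found neighborhoods $X$ of $\bar x$ and $U$ of $\bar u$ and a constant $\kappa$ such that

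$$S(u')\cap X\subset S(u)+\kappa\|u-u'\|\,\mathbb B \tag{2}$$

whenever $u,u'\in U$ and both $S(u)$ and $S(u')$ meet $X$. This continuity theorem is the central result of [11]. Its proof there uses a form of the constant rank theorem, a family of implicit functions, nested sequences of neighborhoods and two inductions.

The shortest approach known to us passes through an error bound. It appears in the work of Minchenko and Stakhovski [14], Gfrerer and Mordukhovich [7, Proposition 3.2 and Theorem 3.3], and Bednarczuk, Minchenko and Rutkowski [4, Theorems 3.1, 4.1 and 5.1]; see also [13]. One projects a point onto $S(u)$, obtains Lagrange multipliers at the projection, bounds them, and linearizes the constraints. These papers allow weaker constraint qualifications than ours. They add a hypothesis such as inner semicontinuity of $S$, but their argument can be adapted to give (2). The existence of the multipliers, however, is a separate theorem. In [4] it comes from a description of the tangent cone under constant rank, and in [7] from [9, Proposition 2.5], the very result that Lu's theorem extends.

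The purpose of this paper is to remove that step. We replace the projection by a minimizer of a quadratic penalty function and estimate the distance to that minimizer directly. The minimizer may be infeasible, but its constraint violations enter the estimate with a favorable sign and can be dropped. The complete proof of (2) consists of Lemma 1 and the proof of Theorem 1. It uses only linear algebra, compactness, the mean value theorem and the vanishing of the gradient at an interior minimum.

The ingredients have a long history. The penalty approach to multiplier rules is that of McShane [12]. Hestenes [8] and Bertsekas and Ozdaglar [6] exploited the fact that it attaches positive coefficients only to violated constraints, and the resulting quasinormality condition yields error bounds for fixed systems [15,18]. Carathéodory's reduction is applied to approximate multipliers in [1,3], and to exact ones in [11, Lemma 3]. Our linearization step is the one in [4,7,14]. What we contribute is the observation that this step can be carried out before the penalty parameter tends to infinity, so that multipliers for the projection problem are never needed.

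Section 2 chooses the neighborhoods, and Section 3 proves the continuity theorem. The later sections derive the other principal results of [11]. Section 4 treats the relation to the Mangasarian-Fromovitz constraint qualification (MFCQ) when there is no parameter. Sections 5 and 6 assume $C^2$ constraints and treat prox-regularity and the projector. No result of [11] is used in any proof.

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $t^+=\max\{t,0\}$. The symbol $f_K$ stands for the vector of the $f_i$ with $i\in K$. An empty sum is zero, and an empty family is linearly independent.

## 2 Preliminaries

We measure infeasibility by the residual

$$r(x,u)=\max\big(\{0\}\cup\{f_i(x,u),\ i\in I\}\cup\{|f_j(x,u)|,\ j\in J\}\big),$$

which vanishes exactly when $x\in S(u)$. Let $g_1,\dots,g_p$ be a list of the functions $f_i$, $i\in I(\bar x,\bar u)$, and $-f_j$, $j\in J$. Repetitions and changes of sign do not affect a span, so under the CRCQ every subfamily of the $\nabla_x g_i$ has constant rank near $(\bar x,\bar u)$. Let $\mathcal B$ consist of the sets $K\subset\{1,\dots,p\}$ for which $\{\nabla_x g_i(\bar x,\bar u),\ i\in K\}$ is linearly independent.

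**Lemma 1** *Suppose the CRCQ holds at $(\bar x,\bar u)$. There are $\sigma>0$ and closed balls $Y\subset\bar X$ and $U\subset\bar U$ of positive radius, centered at $\bar x$ and $\bar u$, such that the following hold for all $x,y\in Y$ and $u\in U$.*

*(a) $r(x,u)=\max\{0,g_1(x,u),\dots,g_p(x,u)\}$.*

*(b) $\langle\nabla_x g_i(y,u),x-y\rangle\le g_i(x,u)-g_i(y,u)+\sigma\|x-y\|$ for each $i$.*

*(c) Every vector $v=\sum_{i=1}^p\lambda_i\nabla_x g_i(y,u)$, where $\lambda\in\mathbb R^p$, can be written as*

$$v=\sum_{i\in K}\mu_i\nabla_x g_i(y,u),\qquad \mu_i\lambda_i>0\ \text{ for } i\in K, \tag{3}$$

*with $K\in\mathcal B$ and $\sum_{i\in K}|\mu_i|\le\|v\|/(2\sigma)$.*

*Proof* By linear independence and the finiteness of $\mathcal B$, there is $\sigma>0$ such that

$$\Big\|\sum_{i\in K}\mu_i\nabla_x g_i(\bar x,\bar u)\Big\|\ge3\sigma\sum_{i\in K}|\mu_i|$$

for all $K\in\mathcal B$ and all real $\mu_i$. Take $Y$ and $U$ so small that on $Y\times U$ the ranks are constant, the $f_i$ with $i\notin I(\bar x,\bar u)$ are negative, and each $\nabla_x g_i$ is within $\sigma/2$ of its value at $(\bar x,\bar u)$. Then (a) holds, and (b) follows from the mean value theorem.

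For (c) we use Carathéodory's argument. The nonzero $\lambda_i$ give one representation of the form (3); choose one with $K$ as small as possible. If its gradients satisfied a nontrivial linear relation, we could add a multiple of that relation to $\mu$ until a first coefficient reached zero, and $K$ would shrink. So they are linearly independent at $(y,u)$, and the CRCQ gives $K\in\mathcal B$. Hence $\|v\|\ge(3\sigma-\sigma/2)\sum_{i\in K}|\mu_i|$, which implies the stated bound. □

## 3 Continuity

Part (b) of the next theorem is [11, Theorem 3], and part (a) is the error bound behind it.

**Theorem 1** *Suppose the CRCQ holds at $(\bar x,\bar u)$. There are neighborhoods $X$ of $\bar x$ in $\bar X$ and $U$ of $\bar u$ in $\bar U$, and constants $\sigma,\kappa>0$, such that the following hold for each $u\in U$ with $S(u)\cap X\ne\emptyset$.*

*(a) For each $x\in X$ there is $y\in S(u)$ with $\|x-y\|\le r(x,u)/\sigma$.*

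*(b) $S(u')\cap X\subset S(u)+\kappa\|u-u'\|\,\mathbb B$ for each $u'\in U$.*

*Proof* Take $\sigma$, $Y$ and $U$ from Lemma 1. Let $3\delta$ be the radius of $Y$, and let $X$ be the open ball of radius $\delta$ about $\bar x$. Fix $x\in X$, $u\in U$ and $x^0\in S(u)\cap X$. For $k=1,2,\dots$ let $y^k$ minimize the $C^1$ function

$$\varphi_k(y)=\|y-x\|^2+k\sum_{i=1}^p\big(g_i(y,u)^+\big)^2$$

over the compact set $Y$. Comparison with $x^0$ gives

$$\varphi_k(y^k)\le\|x^0-x\|^2<4\delta^2. \tag{4}$$

Thus $d_k:=\|x-y^k\|<2\delta$, and $y^k$ is interior to $Y$. Consequently $\nabla\varphi_k(y^k)=0$, that is,

$$x-y^k=\sum_{i=1}^p k\,g_i(y^k,u)^+\,\nabla_x g_i(y^k,u).$$

Rewrite this sum by Lemma 1(c). Then $\mu_i>0$ and $g_i(y^k,u)>0$ for each $i\in K$, and $\sum_{i\in K}\mu_i\le d_k/(2\sigma)$. By parts (b) and (a) of the lemma,

$$\begin{aligned}
d_k^2&=\sum_{i\in K}\mu_i\langle\nabla_x g_i(y^k,u),x-y^k\rangle\\
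&\le\sum_{i\in K}\mu_i\big(g_i(x,u)-g_i(y^k,u)+\sigma d_k\big)
\le\frac{d_k}{2\sigma}\big(r(x,u)+\sigma d_k\big).
\end{aligned}$$

Therefore $d_k\le r(x,u)/\sigma$ for every $k$. Let $y\in Y$ be a cluster point of $\{y^k\}$. By (4) we have $g_i(y^k,u)\le2\delta/\sqrt k$ for all $i$, so $y\in S(u)$. This proves (a).

For (b), let $\theta>0$ bound all the $\|\nabla_u g_i\|$ on $Y\times U$. If $u'\in U$ and $x\in S(u')\cap X$, then $g_i(x,u)\le g_i(x,u)-g_i(x,u')\le\theta\|u-u'\|$ for each $i$. So $r(x,u)\le\theta\|u-u'\|$, and (a) gives (b) with $\kappa=\theta/\sigma$. □

The requirement that $S(u)$ meet $X$ entered only through (4). As noted in [11], it cannot be omitted: the constraints $x_1-u\le0$ and $-x_1-u\le0$ satisfy the CRCQ at the origin and have no solution for $u<0$.

## 4 The CRCQ and the MFCQ without parameters

In this section the $f_i$ do not depend on $u$, and we write $S$ and $I(\bar x)$ accordingly. Recall that the MFCQ holds at $\bar x$ when the gradients of the equality constraints are linearly independent there, and some vector $w$ is orthogonal to them and has negative inner product with the gradient of each active inequality constraint.

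The following is [11, Theorem 1]. The index set $E$ in its proof is the one used in [2] to define constant rank of the subspace component.

**Theorem 2** *Suppose the CRCQ holds at $\bar x$. There are disjoint sets $I',I^*\subset I$ and a set $J^*\subset J$ such that*

$$S^*=\{x\in\mathbb R^n\mid f_i(x)\le0,\ i\in I',\quad f_i(x)=0,\ i\in I^*\cup J^*\}$$

*agrees with $S$ near $\bar x$, and the constraints defining $S^*$ satisfy the MFCQ at $\bar x$.*

*Proof* Put $a_i=\nabla f_i(\bar x)$ and

$$L=\{d\mid\langle a_i,d\rangle\le0,\ i\in I(\bar x)\cap I,\quad\langle a_j,d\rangle=0,\ j\in J\}.$$

Let $E$ be the set of $i\in I(\bar x)$ with $a_i$ orthogonal to $L$. It contains $J$. Put $I'=I(\bar x)\setminus E$. Each $i\in I'$ has $\langle a_i,d\rangle<0$ for some $d\in L$, and adding these vectors gives $w\in L$ with $\langle a_i,w\rangle<0$ for all $i\in I'$. Choose $K\subset E$ so that $\{a_i,\ i\in K\}$ is a basis of the span of $\{a_i,\ i\in E\}$, and put $I^*=K\cap I$ and $J^*=K\cap J$. The vector $w$ verifies the MFCQ for $S^*$.

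Near $\bar x$, the sets $S$ and $S^*$ have the same intersection with $\{x\mid f_E(x)=0\}$. It therefore suffices to show that $f_E$ vanishes on both sets near $\bar x$. Suppose instead that $x^k\to\bar x$ and $t_k:=\|f_E(x^k)\|>0$, with all $x^k$ in $S$ or all in $S^*$.

The system $f_E(x)=0$ satisfies the CRCQ at its solution $\bar x$. For large $k$, Theorem 1(a) gives $y^k$ with $f_E(y^k)=0$ and $\|x^k-y^k\|=O(t_k)$; in particular $y^k\to\bar x$. Along a subsequence, $(x^k-y^k)/t_k$ tends to some $d$, and the mean value theorem gives

$$f_i(x^k)/t_k\to\langle a_i,d\rangle,\qquad i\in E. \tag{5}$$

These limits are the components of a unit vector.

If the $x^k$ lie in $S^*$, the limits in (5) vanish for $i\in K$, and hence for all $i\in E$. If the $x^k$ lie in $S$, the limits are nonpositive, and zero for $i\in J$. Then $d+\tau w\in L$ for large $\tau$, so $\langle a_i,d\rangle=\langle a_i,d+\tau w\rangle=0$ for all $i\in E$. Both cases are contradictory. □

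## 5 Prox-regularity

We now restore the parameter, and keep $X$, $Y$, $U$, $\delta$, $\sigma$, $\theta$ and $\kappa$ as in the proof of Theorem 1.

As in [17], $v$ is a *regular normal* to a set $C$ at $x\in C$ if $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in C$. The *normal cone* $N_C(x)$ consists of the limits of regular normals at points of $C$ tending to $x$. It is empty when $x\notin C$.

The existence of multipliers, due to Janin [9], now follows from the error bound by a standard argument.

**Lemma 2** *Suppose the CRCQ holds at $(\bar x,\bar u)$. Let $u\in U$, $x\in S(u)\cap X$ and $v\in N_{S(u)}(x)$. Then $v=\sum_{i\in K}\mu_i\nabla_x g_i(x,u)$ for some $K\in\mathcal B$, where $\mu_i>0$ and $g_i(x,u)=0$ for $i\in K$, and $\sum_{i\in K}\mu_i\le\|v\|/(2\sigma)$.*

*Proof* By Lemma 1(c), it is enough to write $v$ as a nonnegative combination of the gradients of those $g_i$ that vanish at $(x,u)$.

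First let $v$ be a regular normal, and let $d$ have nonpositive inner product with each of these gradients. Then $r(x+td,u)=o(t)$ as $t\downarrow0$. By Theorem 1(a), $S(u)$ contains points $x+td+o(t)$, so $\langle v,d\rangle\le0$. Farkas' lemma now gives the required combination.

In general, $v$ is a limit of regular normals at points $x^k\to x$ of $S(u)\cap X$. The case just proved supplies coefficients for these normals which, extended by zeros, form a bounded sequence in $\mathbb R^p_+$. Any cluster point represents $v$, and its $i$th component is zero when $g_i(x,u)<0$. □

From here on the $f_i$ are $C^2$ on $\bar X\times\bar U$. Choose $\ell>0$ such that, on $Y\times U$ and for all $i$,

$$\|\nabla_x g_i(x,u)-\nabla_x g_i(x',u')\|\le\ell\,(\|x-x'\|+\|u-u'\|). \tag{6}$$

On the same set we then have

$$|g_i(x',u')-g_i(x,u)-\langle\nabla_x g_i(x,u),x'-x\rangle|\le\theta\|u-u'\|+\tfrac{\ell}{2}\|x'-x\|^2. \tag{7}$$

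The next statement is [11, Theorem 2]. It expresses prox-regularity of the indicator of $S(u)$ with compatible parametrization, in the sense of [10]. Once Lemma 2 is available, the argument is that of [10,11].

**Theorem 3** *Suppose the CRCQ holds at $(\bar x,\bar u)$ and the $f_i$ are $C^2$. For each $\bar v\in N_{S(\bar u)}(\bar x)$ there are a neighborhood $V$ of $\bar v$ and $\rho>0$ such that*

$$\langle v,x'-x\rangle\le\tfrac{\rho}{2}\|x'-x\|^2$$

*whenever $u\in U$, $x,x'\in S(u)\cap X$ and $v\in N_{S(u)}(x)\cap V$.*

*Proof* Represent $v$ as in Lemma 2. For $i\in K$ we have $g_i(x',u)\le0=g_i(x,u)$, so (7) gives $\langle\nabla_x g_i(x,u),x'-x\rangle\le\frac{\ell}{2}\|x'-x\|^2$. Multiplying by $\mu_i$ and summing proves the assertion with $V=\bar v+\mathbb B$ and $\rho=\ell(\|\bar v\|+1)/(2\sigma)$. □

## 6 The Euclidean projector

Parts (a) and (c) below recover the single-valuedness and piecewise smoothness proved in [11, Lemma 5 and Proposition 2]. The proof of (c) is the selection argument of [11,16].

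Part (b) sharpens the estimate of [11, Lemma 5], which has an additional term in $\|u-u'\|^{1/2}$. Lipschitz continuity is left undecided at the end of [11]. It is known when the MFCQ is assumed as well [16], and results for constraints affine in $x$ appear in [5].

**Theorem 4** *Suppose the CRCQ holds at $(\bar x,\bar u)$ and the $f_i$ are $C^2$, and let $\beta>1$. There are neighborhoods $X_0$ and $Z_0$ of $\bar x$ and $U_0$ of $\bar u$, and $M>0$, such that the following hold with $U_0'=\{u\in U_0\mid S(u)\cap X_0\ne\emptyset\}$.*

*(a) For $(u,z)\in U_0'\times Z_0$, the set $S(u)$ has a unique point $\pi(u,z)$ nearest to $z$. This point is also the unique $x\in X_0$ with $z-x\in N_{S(u)}(x)$.*

*(b) For $(u,z)$ and $(u',z')$ in $U_0'\times Z_0$,*

$$\|\pi(u,z)-\pi(u',z')\|\le\beta\|z-z'\|+M\|u-u'\|.$$

*(c) There are $C^1$ functions $x_K$ and $\mu_K$, $K\in\mathcal B$, on an open set containing $U_0\times Z_0$, with the following property. For each $(u,z)\in U_0'\times Z_0$ there is $K\in\mathcal B$ such that $\pi(u,z)=x_K(u,z)$, and $\mu_K(u,z)$ represents $z-\pi(u,z)$ as in Lemma 2.*

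*Proof* For $0<\epsilon<\delta/3$, to be reduced below, put

$$X_0=\bar x+3\epsilon\mathbb B,\qquad Z_0=\bar x+\epsilon\mathbb B,\qquad U_0=U\cap\big(\bar u+(\epsilon/\kappa)\mathbb B\big).$$

Let $(u,z)\in U_0'\times Z_0$. Theorem 1(b) with $u'=\bar u$ gives a point of $S(u)$ within $\epsilon$ of $\bar x$, hence within $2\epsilon$ of $z$. All points of $S(u)$ within $2\epsilon$ of $z$ lie in the compact set $S(u)\cap X_0$. So nearest points exist and lie in $X_0$. At any nearest point $x$ we have $\langle z-x,y-x\rangle\le\frac12\|y-x\|^2$ for $y\in S(u)$, and therefore $z-x\in N_{S(u)}(x)$.

Now let $(u',z')\in U_0'\times Z_0$, and let $x,x'\in X_0$ be any points with $z-x\in N_{S(u)}(x)$ and $z'-x'\in N_{S(u')}(x')$. Put $d=x'-x$ and $s=\|u-u'\|$. We shall show that

$$\|d\|\le\beta\|z-z'\|+Ms. \tag{8}$$

Taking $(u',z')=(u,z)$ then gives the uniqueness in (a), and the general case gives (b).

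Write $a_i=\nabla_x g_i(x,u)$ and $a_i'=\nabla_x g_i(x',u')$. Lemma 2 provides $\lambda,\lambda'\in\mathbb R^p_+$ with

$$z-x=\sum_i\lambda_ia_i,\qquad z'-x'=\sum_i\lambda_i'a_i',\qquad \lambda_ig_i(x,u)=\lambda_i'g_i(x',u')=0,$$

and $\sum_i\lambda_i'\le2\epsilon/\sigma$. Let $v=\sum_i(\lambda_i-\lambda_i')a_i$. Then $d-v=z'-z+\sum_i\lambda_i'(a_i-a_i')$, so by (6)

$$\|d-v\|\le\|z-z'\|+\frac{2\epsilon\ell}{\sigma}(\|d\|+s). \tag{9}$$

Since $\|d\|\le6\epsilon$, the right side of (7) is at most $\eta:=\theta s+3\epsilon\ell\|d\|$. If $\lambda_i>\lambda_i'$, then $g_i(x,u)=0\ge g_i(x',u')$, so $\langle a_i,d\rangle\le\eta$. If $\lambda_i<\lambda_i'$, then $g_i(x',u')=0\ge g_i(x,u)$, so $\langle a_i,d\rangle\ge-\eta$. Lemma 1(c) preserves the signs of the coefficients, so applying it to $v$ gives $\langle v,d\rangle\le\eta\|v\|/(2\sigma)$. Hence

$$\|d\|^2=\|d-v\|^2+2\langle v,d\rangle-\|v\|^2\le\|d-v\|^2+\Big(\frac{\eta}{2\sigma}\Big)^2.$$

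Thus $\|d\|\le\|d-v\|+\eta/(2\sigma)$, and (9) yields

$$\|d\|\le\|z-z'\|+\frac{7\epsilon\ell}{2\sigma}\|d\|+\frac{4\epsilon\ell+\theta}{2\sigma}\,s.$$

Choose $\epsilon$ so that $7\epsilon\ell/(2\sigma)\le1-1/\beta$. Then (8) holds with $M=\beta(4\epsilon\ell+\theta)/(2\sigma)$.

For (c), associate with each $K\in\mathcal B$ the equations

$$x-z+\sum_{i\in K}\mu_i\nabla_x g_i(x,u)=0,\qquad g_K(x,u)=0 \tag{10}$$

in the unknowns $(x,\mu)$. At $(u,z)=(\bar u,\bar x)$ they have the solution $(\bar x,0)$. Their Jacobian with respect to $(x,\mu)$ there is

$$\begin{bmatrix}\mathrm{Id}&A^T\\A&0\end{bmatrix},\qquad A=\nabla_x g_K(\bar x,\bar u),$$

which is nonsingular because the rows of $A$ are linearly independent. By the implicit function theorem, for $(u,z)$ near $(\bar u,\bar x)$ the system (10) has exactly one solution $(x_K(u,z),\mu_K(u,z))$ in a fixed neighborhood of $(\bar x,0)$, and this solution is $C^1$. These finitely many neighborhoods do not depend on $\epsilon$.

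By Lemma 2, for each $(u,z)\in U_0'\times Z_0$ the point $\pi(u,z)$ and its multipliers solve (10) for some $K\in\mathcal B$, with $\|\pi(u,z)-\bar x\|\le3\epsilon$ and $\sum_{i\in K}|\mu_i|\le2\epsilon/\sigma$. For small $\epsilon$ they must therefore equal $x_K(u,z)$ and $\mu_K(u,z)$. □
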